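# A Single Hard Partition Competes with Fresh Random Blocks on Every Positive Definite Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the matrix of a quadratic program does not fit in main memory, its rows are partitioned once into contiguous chunks. Block coordinate descent (BCD) on single chunks can be arbitrarily slower than BCD on $d$ rows drawn afresh in each iteration. We show that this loss is avoided by merging a random number of chunks. Fix any $n\times n$ positive definite matrix and partition its rows once at random, without replication. With high probability, merging at most three chunks on average gives BCD at least a quarter of the convergence rate of fresh uniform blocks, while reading $O(d\log n)$ rows per iteration on average. This holds for $d$ up to a constant multiple of $n/\log n$, and also for block Kaczmarz. If $d\le n^{1-\eta}$, with $\eta>0$ fixed and $n$ large, merging more chunks removes the logarithm. With $O(nd)$ memory and chunks of average size $\Theta(d)$, the expected total number of chunk reads of BCD is then at most a constant times the number of iterations that fresh blocks need from their worst starting point. Both results follow from a comparison theorem for monotone matrix-valued set functions.

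## 1. Introduction

Kernel regression and related problems in machine learning lead to dense unconstrained quadratic programs (UQPs) whose matrices must be kept in secondary storage. A solver then pays both for the rows it reads and for each separate location it visits. Thoppe, Borkar and Garg (2014) therefore required a high dimensional compliant (HDC) method to use a *hard partition*: the matrix is cut into chunks once, and each iteration loads only a few of them. They also asked that such a method be no slower than its competitors.

These requirements appear to conflict. Tu et al. (2017) found matrices on which BCD with one chunk per iteration, on any partition into equal chunks, is arbitrarily slower than BCD with freshly sampled rows. In this paper we show that one hard partition is nevertheless enough to compete with fresh sampling, whatever the matrix.

### 1.1. Preliminaries

We consider
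$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Px-x^\top q,\qquad P\succ0,\quad n\ge2,$$
with solution $x_{\rm opt}=P^{-1}q$. Arithmetic is exact, and memory is counted in stored numbers. We write $\succeq$ for the positive semidefinite order, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$.

For a *block* $S\subseteq[n]$, let $P_S$ and $\mathbb I_S$ be the corresponding rows of $P$ and of the identity, and let $P_{SS}$ be the principal submatrix. The BCD and block Kaczmarz (BK) steps are, respectively,
$$x^+=x+\mathbb I_S^\top P_{SS}^{-1}(q_S-P_Sx),\qquad x^+=x+P_S^\top(P_SP_S^\top)^{-1}(q_S-P_Sx).\tag{1}$$
Put $e=P^{1/2}(x-x_{\rm opt})$ for BCD and $e=x-x_{\rm opt}$ for BK. In both cases $e^+=(I-Q_S)e$. Here $Q_S$ is the orthogonal projector onto the span of the columns indexed by $S$, of $P^{1/2}$ for BCD and of $P$ for BK.

Call a set function $F$ with symmetric matrix values *monotone* if $0\preceq F(S)\preceq F(S')$ whenever $S\subseteq S'$. The map $S\mapsto Q_S$ is monotone. The following fact is standard; see Gower and Richtárik (2015) and Tu et al. (2017).

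**Fact 1.** *Suppose the blocks are independent copies of $S$, and let $\mu=\lambda_{\min}(\mathbb EQ_S)$. Then $\mathbb E\|e_k\|^2\le(1-\mu)^k\|e_0\|^2$ for every $e_0$, and $\mathbb E\|e_k\|^2\ge(1-\mu)^{2k}\|e_0\|^2$ for some $e_0\ne0$.*

*Proof.* The upper bound follows from $\|e^+\|^2=\|e\|^2-e^\top Q_Se$. For the lower bound, take an eigenvector of $\mathbb EQ_S$ with eigenvalue $\mu$, so that $\mathbb Ee_k=(1-\mu)^ke_0$. ∎

We call $\mu$ the *rate*. The *fresh method* draws a uniform $d$-element block in every iteration, and we denote its rate by $\mu_d$. Taking traces gives $0<\mu_d\le d/n$. For $d\le n/2$ and $\epsilon\le1/2$, Fact 1 shows that the fresh method needs
$$\Theta\big(\mu_d^{-1}\log(1/\epsilon)\big)\tag{2}$$
iterations to reach $\mathbb E\|e_k\|^2\le\epsilon^2\|e_0\|^2$ from its worst starting point. So $\mu_d$ measures its actual performance on the given matrix.

**Fact 2.** *If $j$ is a positive integer and $jd\le n$, then $\mu_{jd}\ge j\mu_d/2$.*

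*Proof.* Pad the union of $j$ independent uniform $d$-sets at random to obtain a uniform $jd$-set. One step on this set leaves no more error than $j$ successive steps on the smaller sets. Hence $1-\mu_{jd}\le(1-\mu_d)^j\le1-j\mu_d/2$, since $j\mu_d\le1$. ∎

### 1.2. Desiderata for a High Dimensional Method

The first four features listed by Thoppe, Borkar and Garg can be summarized as follows.

- $\mathcal F_1$: only part of $P$ is in main memory at a time.
- $\mathcal F_2$: an iteration takes subquadratic time.
- $\mathcal F_3$: $P$ is partitioned once, and an iteration loads one or a few chunks.
- $\mathcal F_4$: the total cost is comparable to that of the best competing methods.

The first three define an HDC method. We study $\mathcal F_4$ with the fresh method as the competitor. That method violates $\mathcal F_3$, because it fetches $d$ scattered rows per iteration. We make no claim against momentum methods or against greedy selection of arbitrary rows.

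### 1.3. Contributions and Outline

Section 2 reviews earlier work. Section 3 shows that a fixed small bound on the number of chunks per iteration cannot suffice if the layout is chosen without looking at $P$, even with some replication. Section 4 therefore proposes a method that merges a random number of chunks.

Section 5 contains the main results. In each, the input is fixed first and the conclusion holds with high probability over the partition.

1. Theorem 1 compares merged chunks with independent sampling, in the semidefinite order, for every monotone matrix-valued set function.
2. Theorem 2 gives BCD and BK the rate $\mu_d/4$. For $d$ up to a constant multiple of $n/\log n$, an iteration needs on average at most three chunks and $O(d\log n)$ rows.
3. Theorem 3 treats BCD for $d\le n^{1-\eta}$ and large $n$. With $O(nd)$ memory, the expected total number of chunk reads is $O(1/\eta)$ times (2). If $d\le n^{1/2-\eta}$, the arithmetic is also within a factor $O(1/\eta)$ of that of the fresh method.

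Section 6 treats nonuniform sampling and gives a lower bound on the overhead in Theorem 1. Section 7 concludes.

## 2. Survey of Existing Methods and Research Gaps

### 2.1. Fixed Partitions

Nesterov (2012) analyzed BCD with one randomly chosen chunk per iteration. The greedy BCD (GBCD) method of Thoppe, Borkar and Garg (2014) picks the chunk that gives the largest decrease. Needell and Tropp (2014) analyzed BK on a paving of the rows, including random pavings under norm and incoherence assumptions. Yu et al. (2010) used a random initial split for data that do not fit in memory.

Using several parts of a partition at once is not new. It appears in the parallel methods of Richtárik and Takáč (2016) and in the block shuffling of Xu et al. (2022). Qu et al. (2016) analyzed exact steps on a quadratic model for general samplings.

### 2.2. Freely Chosen Blocks

Bo and Sminchisescu (2008) choose arbitrary rows greedily, and Nutini, Laradji and Schmidt (2017) compare fixed and variable blocks.

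The work closest to ours is Tu et al. (2017). For $P=I+(\beta/n)\mathbf 1\mathbf 1^\top$ and any partition into chunks of size $d$, they show that sampling one chunk uniformly has rate $d/(n+\beta d)$. In contrast, $\mu_d\to(d-1)/(n-1)$ as $\beta\to\infty$. Mendler-Dünner and Lucchi (2020) establish a related advantage of repartitioning for parallel methods.

Dereziński et al. (2025) show that, after a randomized Hadamard transform, a stored pool of random blocks retains their convergence bound in terms of singular values. The blocks in this pool overlap and belong to the transformed system.

### 2.3. Research Gaps

We know of no result that compares a method on one hard partition with the actual rate $\mu_d$ for an arbitrary $P$. Direct use of matrix concentration does not give one. Treating $m\approx n/d$ chunks as samples of $Q_S$ leaves an additive error of order $(\log n)/m$, which exceeds $\mu_d$. Moreover, $\mu_d$ may be determined by combinations of rows that occur in no chunk. We need a purely multiplicative comparison that also accounts for these rare combinations.

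## 3. Can a Bounded Number of Chunks Suffice?

The next result allows overlapping chunks and any selection strategy, including the greedy one.

**Proposition 1.** *Consider a random layout of at most $M$ chunks, each with at most $b$ rows, whose law does not depend on $P$. Let $r\ge1$ be an integer with $2r\le d\le n$. There is $\mu_0=\mu_0(n,d,r)>0$ such that, for every $k_0$, some UQP has the following properties.*

1. *The fresh BCD method has rate $\mu_d\ge\mu_0$.*
2. *With probability at least $1-(Mr^2b^2/n^2)^r$ over the layout, every BCD run from $x_0=0$ whose blocks each lie in at most $r$ chunks needs at least $k_0$ iterations to halve $\|e\|$.*

*Proof.* A uniform $2r$-set lies in a given union of $r$ chunks with probability at most $(rb/n)^{2r}$. There are at most $M^r$ unions. By averaging, some fixed $2r$-set $J$ lies in none of them with the stated probability.

Let $u=\mathbf 1_J/\sqrt{2r}$, $P=I-(1-\gamma)uu^\top$ and $q=Pu$, where $0<\gamma<1$. The matrix $P$ is block diagonal with respect to $J$ and the singletons outside $J$. Hence $\mu_d\ge\mu_0:=\Pr(J\subseteq S)$ for a uniform $d$-set $S$.

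If $J\not\subseteq S$, then $\|u_S\|^2\le1-1/(2r)$, so $P_{SS}\succeq I/(2r)$ and
$$\|Q_Su\|^2=\gamma\,u_S^\top P_{SS}^{-1}u_S\le2r\gamma .$$
Every run satisfies $\sum_i\|Q_{S_i}e_i\|^2\le\|e_0\|^2$. If none of its blocks contains $J$, it follows that
$$|u^\top(e_k-e_0)|\le\sum_{i<k}\|Q_{S_i}u\|\,\|Q_{S_i}e_i\|\le\sqrt{2r\gamma k}\,\|e_0\|.$$
Since $e_0$ is parallel to $u$, halving the error requires $k\ge1/(8r\gamma)$. Now take $\gamma$ small. ∎

For $M=O(n/b)$, this rules out every fixed bound $r\le d/2$ with $r=o(\sqrt{n/b})$. We will instead keep the number of chunks small on average and give it an exponential tail.

## 4. The Merged Chunk Method

Fix integers $m\ge s\ge1$ and put $\theta=s/(s+1)$. Let $\tau$ have the law
$$w_t=\Pr(\tau=t)=\frac{t\,\theta^{t-s}}{2s(s+1)},\qquad t=s,s+1,\dots\tag{3}$$
Summing geometric series and using $\theta^s\le1/2$ gives
$$\mathbb E\tau=\frac{5s+1}{2}\le3s,\qquad \Pr\big(\tau\ge(i+1)s\big)\le(1+i/2)\,2^{-i}\quad(i=0,1,\dots).\tag{4}$$
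Given $\tau$, let $T$ be a uniform subset of $[m]$ of size $\min(\tau,m)$.

> **Algorithm 1: Merged chunk method**
>
> **Input:** initial guess $x_0$ and integers $m\ge s\ge1$.
>
> **Preprocessing:** Draw $h(1),\dots,h(n)$ independently and uniformly from $[m]$. Put $\pi_a=h^{-1}(a)$, and store the rows in each $\pi_a$ contiguously.
>
> **Main procedure:** For $k=0,1,\dots$:
> 1. Draw an independent copy of $T$.
> 2. Read the chunks $\pi_a$ for $a\in T$.
> 3. Obtain $x_{k+1}$ by the step (1) on the block $\pi(T)=\bigcup_{a\in T}\pi_a$.

Empty chunks are allowed. The preprocessing reads and writes each row once. For any partition, an iteration reads on average at most $3s$ chunks and $3sn/m$ rows. By (4), with probability at least $1-\delta$, none of the first $k$ iterations uses more than $O(s\log(2k/\delta))$ chunks.

The overhead of the method is governed by the following condition.

**Definition 1.** For an integer $\ell\ge1$, the pair $(s,K)$ is *$\ell$-admissible* if either

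(a) $K\ge6\ell$, or

(b) $K\ge8$ and $s\ge\ell\,2^{8\ell/K}$.

## 5. Performance Analysis

We start from independent sampling and attach the indices to their chunks one at a time. We show that the potential
$$\Phi(H)=\operatorname{tr}H^{-\ell}$$
does not increase in expectation. The replacement scheme is in the style of Lindeberg's method. Inverse trace potentials come from spectral sparsification; see Batson, Spielman and Srivastava (2012) and, for higher powers, Lee and Sun (2015). The main new ingredient is Lemma 2, which explains the choice of the law (3).

We use two standard facts; see Carlen (2010). First, on positive definite matrices $\Phi$ is decreasing and convex, with gradient $-\ell H^{-\ell-1}$. Second, the Lieb–Thirring inequality states that $\operatorname{tr}(B^{1/2}UB^{1/2})^\ell\le\operatorname{tr}(B^\ell U^\ell)$ for $B,U\succeq0$. Thus, for $H,Z\succ0$,
$$\Phi(H)\le\operatorname{tr}(Z^{-\ell}U^\ell),\qquad\text{where }U=Z^{1/2}H^{-1}Z^{1/2}.\tag{5}$$

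### 5.1. Two Properties of the Chunk Distribution

Let $G$ be a monotone function on the subsets of $[m]$. Define
$$G^a=\mathbb E\big[\mathbf 1\{a\in T\}\,G(T)\big],\qquad \bar G=\frac1m\sum_aG^a=\mathbb E\Big[\frac{|T|}{m}G(T)\Big].$$

**Lemma 1.** *For every $a\in[m]$, we have $G^a\succeq\theta\bar G$.*

*Proof.* Let $T_t$ be a uniform set of size $\min(t,m)$, and let $g_t=\mathbb EG(T_t)$. We claim that $\mathbb E[G(T_t)\mid a\in T_t]\succeq g_{t-1}$ for $t\ge1$.

For $t\ge m$ this follows from monotonicity. For $t<m$, enlarge $T_{t-1}$ by $a$ if $a$ is absent, and by a uniform new element otherwise. By symmetry, the result is uniform among the $t$-sets containing $a$. This proves the claim.

Since $w_{t+1}\ge\theta w_t$ for $t\ge s$,
$$G^a\succeq\sum_{t\ge s+1}w_t\frac{\min(t,m)}m\,g_{t-1}\succeq\theta\sum_{t\ge s}w_t\frac{\min(t,m)}m\,g_t=\theta\bar G.\qquad∎$$

The next lemma says that centered vectors partly cancel when summed over $T$, even though the norm itself depends on $T$. The Cauchy–Schwarz inequality alone would give the constant $1$ in place of $1-\theta$.

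**Lemma 2.** *If $z_1+\dots+z_m=0$, then*
$$\mathbb E\Big[\frac1{|T|}\Big\|\sum_{a\in T}z_a\Big\|_{G(T)}^2\Big]\le(1-\theta)\sum_{a=1}^m\|z_a\|_{G^a}^2 .$$

*Proof.* Let $a_1,\dots,a_m$ be a uniformly random ordering of $[m]$. For $1\le t\le m$, put
$$\sigma_t=\sum_{i\le t}z_{a_i},\quad G_t=G(\{a_1,\dots,a_t\}),\quad u_t=\mathbb E\|\sigma_t\|_{G_t}^2,\quad v_t=\mathbb E\sum_{i\le t}\|z_{a_i}\|_{G_t}^2 .$$
Let $c=1-\theta=1/(s+1)$. Given the set $\{a_1,\dots,a_t\}$, the element $a_t$ is uniform in it. Therefore
$$\mathbb E\|\sigma_t-ct\,z_{a_t}\|_{G_t}^2=(1-2c)u_t+c^2t\,v_t .\tag{6}$$

For $t=s$ we use only that (6) is nonnegative. For $s<t\le m$ we have $ct\ge1$. Since the $z_a$ sum to zero,
$$\mathbb E\big[\sigma_t-ct\,z_{a_t}\mid a_1,\dots,a_{t-1}\big]=\Big(1+\frac{ct-1}{m-t+1}\Big)\sigma_{t-1}.$$
The coefficient is at least one. By $G_t\succeq G_{t-1}$ and Jensen's inequality, (6) is then at least $u_{t-1}$.

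Set $L=\sum_{t=s}^m(w_t/t)u_t$ and $V=\sum_{t=s}^mw_tv_t$. Multiply (6) by $w_t/t$ and sum over $s\le t\le m$. The weights $w_t/t$ are geometric with ratio $1-c$, and $u_m=0$. We obtain
$$(1-c)L\le(1-2c)L+c^2V,$$
so $L\le cV$. The left side in the lemma equals $L$, because the event $\tau\ge m$ contributes zero. Finally, $V\le\sum_a\|z_a\|_{G^a}^2$. ∎

### 5.2. One Replacement Step

**Lemma 3.** *Let $(s,K)$ be $\ell$-admissible and let $A\succ0$. Let $X\succeq0$ be a random matrix on a finite probability space, with mean $\bar X$. Suppose that*
$$A+X\succeq\theta\bar X\quad\text{always},\tag{7}$$
*and that for every fixed vector $x$ and every random vector $z$ with $\mathbb Ez=0$,*
$$\big(\mathbb E\,x^\top Xz\big)^2\le(1-\theta)\,\|x\|_{\bar X}^2\;\mathbb E\|z\|_{A+X}^2 .\tag{8}$$
*Then $\mathbb E\Phi(A+X)\le\Phi(A+\bar X/K)$.*

*Proof.* We first record a variational principle. For random $H\succ0$ and fixed $Z\succ0$,
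$$\mathbb E\|x+z\|_H^2\ge\|x\|_Z^2\ \text{ for all fixed }x\text{ and centered }z\quad\Longrightarrow\quad\mathbb EH^{-1}\preceq Z^{-1}.\tag{9}$$
To see this, fix $g$ and write $H^{-1}g=x+z$ with $x=\mathbb EH^{-1}g$. Then $g^\top x=\mathbb E\|x+z\|_H^2\ge\|x\|_Z^2$. Hence
$$g^\top x\le2g^\top x-\|x\|_Z^2\le g^\top Z^{-1}g .$$

Below, $\alpha=\|x\|_{\bar X}$ and $\beta=(\mathbb E\|z\|_{A+X}^2)^{1/2}$. Recall that $\theta\ge1/2$.

*Case (a).* It suffices to take $K=6\ell$. Put $Z=A+\bar X/(6\ell)$ and $H=Z+X-\bar X/6$. By (7), $\bar X\preceq2(A+X)$, so $H\succeq\frac23(A+X)\succ0$. By (8),
$$\mathbb E\|x+z\|_H^2\ge\|x\|_Z^2+\tfrac56\alpha^2-\sqrt2\,\alpha\beta+\tfrac23\beta^2\ge\|x\|_Z^2 ,$$
because $2\le4\cdot\frac56\cdot\frac23$. By (9), the matrix $\tilde H=Z^{-1/2}HZ^{-1/2}$ satisfies $\mathbb E\tilde H^{-1}\preceq I$.

Now $A+X/\ell=Z+(H-Z)/\ell$, and so
$$U:=Z^{1/2}(A+X/\ell)^{-1}Z^{1/2}=\big(I+(\tilde H-I)/\ell\big)^{-1}.$$
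Bernoulli's inequality $(1+(y-1)/\ell)^\ell\ge y$, applied to the eigenvalues of $\tilde H$, gives $U^\ell\preceq\tilde H^{-1}$. By (5),
$$\mathbb E\Phi(A+X)\le\mathbb E\Phi(A+X/\ell)\le\operatorname{tr}(Z^{-\ell}\,\mathbb EU^\ell)\le\Phi(Z).$$

*Case (b).* Put $\lambda=4/K\le1/2$, $Y=\theta\bar X$, $Z=A+\lambda Y$ and $H=A+\lambda X$. Since $H\succeq\lambda(A+X)$, inequality (8) gives
$$\mathbb E\|x+z\|_H^2\ge\|x\|_A^2+\lambda\big(\alpha^2-2\sqrt{1-\theta}\,\alpha\beta+\beta^2\big)\ge\|x\|_A^2+\lambda\theta\alpha^2=\|x\|_Z^2 .$$
By (7), we also have $H\succeq(1-\lambda)A+\lambda Y\succeq(1-\lambda)Z$. Moreover, $\bar X-Y=Y/s$. With $\rho=1/(1-\lambda)$, the matrix $U=Z^{1/2}H^{-1}Z^{1/2}$ therefore satisfies
$$\mathbb EU\preceq I,\qquad 0\prec U\preceq\rho I,\qquad \mathbb EU^{-1}=I+\frac\lambda sZ^{-1/2}YZ^{-1/2}.\tag{10}$$

For $0<u\le\rho$, Taylor's theorem and the identity $(u-1)^2=u(u+u^{-1}-2)$ give
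$$u^\ell\le1+\ell(u-1)+\tfrac12\ell^2\rho^\ell\,(u+u^{-1}-2).$$
Since $\lambda\le1/2$, we have $\rho\le4^\lambda$, and admissibility gives $\ell\rho^\ell\le s$. Apply the scalar inequality to the eigenvalues of $U$ and use (10). This yields
$$\mathbb EU^\ell\preceq I+\frac{\ell\lambda}2Z^{-1/2}YZ^{-1/2}.$$
By (5) and the convexity of $\Phi$,
$$\mathbb E\Phi(A+X)\le\mathbb E\Phi(H)\le\Phi(Z)+\frac{\ell\lambda}2\operatorname{tr}(Z^{-\ell-1}Y)\le\Phi\Big(Z-\frac\lambda2Y\Big).$$
Finally, $Z-\frac\lambda2Y=A+\frac{2\theta}K\bar X\succeq A+\bar X/K$. ∎

### 5.3. The Comparison Theorem

**Theorem 1.** *Let $F$ be a monotone function from the subsets of $[n]$ to $N\times N$ matrices. Let $(s,K)$ be $\ell$-admissible, let $m\ge s$, and let $0<p\le s/(Km)$. Let $R$ contain each index independently with probability $p$. Then, with probability at least $1-N2^{-\ell}$ over the partition in Algorithm 1,*
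$$\mathbb E_T\,F(\pi(T))\succeq\tfrac12\,\mathbb E_R\,F(R).$$

*Proof.* Since $0<p<1$, the set $R$ takes every value with positive probability. So every $F(S)$ vanishes on the kernel of $\mathbb EF(R)$. After restricting to the range and applying a congruence, we may assume $\mathbb EF(R)=I$, in dimension at most $N$.

Fix $\gamma>0$ and put $F_\gamma=F+\gamma I$. With $h$, $T$ and $R$ independent, define
$$W_j=\mathbb E_{T,R}\,F_\gamma\big(\{i\le j:h(i)\in T\}\cup\{i>j:i\in R\}\big).$$
Then $W_0=(1+\gamma)I$ and $W_n=\mathbb E_TF(\pi(T))+\gamma I$.

Fix $j\ge1$ and condition on $h(1),\dots,h(j-1)$. Let $S=\{i<j:h(i)\in T\}\cup\{i>j:i\in R\}$, and put
$$G_0(T)=\mathbb E_RF_\gamma(S),\qquad G(T)=\mathbb E_RF_\gamma(S\cup\{j\}),\qquad D=G-G_0 .$$
The function $G$ is monotone in $T$, and $0\preceq D\preceq G$. Set
$$A=\mathbb EG_0(T)\succ0,\qquad X_a=\mathbb E\big[\mathbf 1\{a\in T\}D(T)\big].$$
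Then
$$W_{j-1}=A+p\,\mathbb ED(T),\qquad W_j=A+X_{h(j)} .$$
Since $|T|\ge s$, the mean of $X_{h(j)}$ satisfies $\bar X=\mathbb E[|T|D(T)]/m\succeq(s/m)\mathbb ED(T)$. Thus
$$W_{j-1}\preceq A+\bar X/K.\tag{11}$$

We now check the hypotheses of Lemma 3. Since $A\succeq\mathbb E[\mathbf 1\{a\in T\}G_0(T)]$, we have $A+X_a\succeq G^a$. Lemma 1 gives $G^a\succeq\theta\bar G\succeq\theta\bar X$, which proves (7).

Next let $\sum_az_a=0$, and write $\sigma(T)=\sum_{a\in T}z_a$. By Cauchy–Schwarz, $D\preceq G$ and Lemma 2,
$$\begin{aligned}\Big(\frac1m\sum_ax^\top X_az_a\Big)^2&=\Big(\frac1m\,\mathbb E\,x^\top D(T)\sigma(T)\Big)^2\\&\le\|x\|_{\bar X}^2\cdot\frac1m\,\mathbb E\frac{\|\sigma(T)\|_{G(T)}^2}{|T|}\\&\le(1-\theta)\|x\|_{\bar X}^2\cdot\frac1m\sum_a\|z_a\|_{A+X_a}^2 .\end{aligned}$$
This proves (8).

Lemma 3 and (11) give $\mathbb E[\Phi(W_j)\mid h(1),\dots,h(j-1)]\le\Phi(W_{j-1})$. Hence $\mathbb E\Phi(W_n)\le\Phi(W_0)\le N$.

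If the conclusion of the theorem fails, then $\Phi(W_n)\ge(1/2+\gamma)^{-\ell}$. By Markov's inequality, this has probability at most $N(1/2+\gamma)^\ell$. Let $\gamma\to0$. ∎

### 5.4. Convergence Rate and Total Cost

In this subsection $\ell=\lceil2\log_2n\rceil\le3\log_2n$. The pair $(1,6\ell)$ is always admissible. For fixed $0<\eta\le1$, the pair $(\lceil n^\eta\rceil,25/\eta)$ is admissible for all large $n$, because $2^{8\ell/K}\le n^{24\eta/25}$.

**Theorem 2.** *Fix $P\succ0$ and either BCD or BK. Let $(s,K)$ be $\ell$-admissible, let $1\le d\le n/K$, and let $s\le m\le sn/(Kd)$. With probability at least $1-1/n$ over the partition,*
$$\mathbb E_T\,Q_{\pi(T)}\succeq\tfrac14\,\mathbb E_{|S|=d}\,Q_S ,$$
*where $S$ is a uniform $d$-set. On this event, for all $q$, $x_0$ and $k$, Algorithm 1 satisfies*
$$\mathbb E\|e_k\|^2\le(1-\mu_d/4)^k\|e_0\|^2 .$$
*For $m=\lfloor sn/(Kd)\rfloor$, an iteration reads on average at most $3s$ chunks and $6Kd$ rows.*

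*Proof.* Apply Theorem 1 with $F(S)=Q_S$, $N=n$ and $p=d/n$. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman 1980), so $\Pr(|R|\ge d)\ge1/2$. Given its size, $R$ is uniform. Monotonicity now gives $\mathbb EQ_R\succeq\frac12\mathbb E_{|S|=d}Q_S$, which proves the first claim.

The second claim follows from Fact 1. The last follows from (4) and $m\ge sn/(2Kd)$. ∎

The two admissible pairs compare with the fresh method as follows. Counts are averages per iteration.

| Method | Contiguous reads | Rows read | Rate |
|---|---|---|---|
| Fresh blocks | up to $d$ | $d$ | $\mu_d$ |
| One chunk of size $d\ge2$ (BCD) | $1$ | $d$ | can be an arbitrarily small fraction of $\mu_d$ |
| Algorithm 1, $s=1$ | at most $3$ | $O(d\log n)$ | at least $\mu_d/4$ |
| Algorithm 1, $s=\lceil n^\eta\rceil$, $n$ large | $O(n^\eta)$ | $O(d/\eta)$ | at least $\mu_d/4$ |

In total cost, the advantages of the last two rows can be combined. We keep chunks of about $d$ rows and let one merged step do the work of many fresh steps.

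**Theorem 3.** *For every $\eta\in(0,1)$ there is $n_0$ such that the following holds for $n\ge n_0$, $1\le d\le n^{1-\eta}$ and every fixed $P\succ0$. Run Algorithm 1 with BCD steps, $m=\lfloor n/d\rfloor$ and $s=\lceil n^{\eta/4}\rceil$. The method can be implemented in $O(nd)$ memory. With probability at least $1-2/n$ over the partition, for all $q$, $x_0$ and $0<\epsilon\le1/2$, its main procedure reaches*
$$\mathbb E\|x_k-x_{\rm opt}\|_P^2\le\epsilon^2\|x_0-x_{\rm opt}\|_P^2$$
*after reading, in expectation, $O(C)$ chunks and $O(dC)$ rows, where*
$$C=\frac{\log(1/\epsilon)}{\eta\,\mu_d}.$$
*If $d\le n^{1/2-\eta}$, the expected number of arithmetic operations is $O(ndC)$. The implied constants are absolute.*

*Proof.* Put $K=100/\eta$ and $j=\lfloor s/K\rfloor$. For large $n$, the pair $(s,K)$ is admissible, $j\ge s/(2K)$, and $s\le m\le sn/(Kjd)$. In particular, $jd\le n/K$. Apply Theorem 2 with $jd$ in place of $d$, and then Fact 2. With probability at least $1-1/n$, the rate is at least
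$$\frac{\mu_{jd}}4\ge\frac{j\mu_d}8\ge\frac{s\mu_d}{16K}.$$
Since $s\mu_d\le1$, it follows that $k=O(C/s)$ iterations suffice.

Each chunk size is binomial with mean at most $2d$. A binomial variable $B$ satisfies the Chernoff bound $\Pr(B\ge r)\le2^{-r}$ for $r\ge6\,\mathbb EB$. Hence, with probability at least $1-1/n$, every chunk has at most $b=14d\log_2n$ rows. Fix a partition with both properties.

Consider an iteration with block $S$. If $|S|\le\sqrt{nd}$, stream its rows once and retain only $P_{SS}$ and $q_S-P_Sx$. Then solve the block system by Cholesky factorization. This takes $O(nd)$ memory and $O(n|S|+|S|^3)$ operations.

If $|S|>\sqrt{nd}$, solve the block system exactly by at most $n$ conjugate gradient steps, streaming the chunks again at each step. This takes $O(n)$ memory, $O(n^2)$ chunk and row reads, and $O(n^3)$ operations. This case requires $\tau>\sqrt{nd}/b\ge n^{\eta/2}/(14\log_2n)$. By (4), its probability is at most $n^{-4}$ for large $n$. It therefore adds $O(1)$ to each expected cost.

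An iteration thus reads $O(s)$ chunks and $O(sd)$ rows in expectation. By (4), $\mathbb E\tau^3=O(s^3)$, so its expected arithmetic is $O(nsd+(sb)^3)$. If $d\le n^{1/2-\eta}$ and $n$ is large, this is $O(nsd)$. Multiplying by $k$ completes the proof. ∎

By (2), each fresh iteration, with its $d$ scattered reads, is replaced on average by $O(1/\eta)$ contiguous reads of $O(d)$ rows each. Thoppe, Borkar and Garg work with $d<\sqrt n$. In that range we may take $\eta=1/2$, so the overhead in reads is an absolute constant. The expected time per iteration is then $O(n^{15/8}\log^3n)$, which is subquadratic.

The greedy rule can also be retained. If the chunk selected by GBCD is added to $T$, monotonicity shows that the step decreases the objective at least as much as the GBCD step and at least as much as the merged step. The required gradient can be updated by reading the selected chunks a second time.

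## 6. Nonuniform Sampling and the Size of the Overhead

Fresh blocks are often drawn with unequal probabilities. A hard partition can be adapted to such probabilities, still without replication.

**Corollary 1.** *Let $F$ and $(s,K)$ be as in Theorem 1. Let $R$ contain each index $j$ independently with probability $p_j$, where $\sum_jp_j\le d$ and $d\ge1$. There are a random partition and a law for a union $\hat S$ of its chunks, both chosen without reference to $F$, such that*
$$\mathbb E_{\hat S}F(\hat S)\succeq\tfrac12\,\mathbb E_RF(R)$$
*with probability at least $1-N2^{-\ell}$ over the partition. On average, $\hat S$ has $O(s\log n)$ chunks and $O(Kd)$ rows.*

*Proof.* Round $\max(p_j,1/n)$ up to a power of two, $p_j'$. This can only increase $\mathbb EF(R)$. There are $O(\log n)$ distinct values, and $\sum_jp_j'\le4d$.

Put the indices with $p_j'>1/K$ into one chunk that is always read, and absorb them into $F$. There are at most $4Kd$ of them. For each remaining value $p'$, partition the indices with that value at random into $\lfloor s/(Kp')\rfloor\ge s$ chunks. Give each such class its own independent set $T$. An index in the class is then read with probability at most $6Kp'$, which gives the stated costs.

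Now repeat the proof of Theorem 1. When index $j$ is attached, include the sets $T$ of the other classes in the expectations that define $G_0$ and $G$. The function $G$ remains monotone and $0\preceq D\preceq G$, so the rest of the proof is unchanged. ∎

When $s$ is a fixed power of $m$, the overhead $K$ in Theorem 1 cannot be improved in general, as the following example shows.

**Proposition 2.** *Let $m>12s$, $K\ge1$ and $p=s/(Km)$. Suppose that $z=\lfloor\log n/\log(2m)\rfloor>12K$. Then there is a monotone $F$ with $N\le n$ for which the conclusion of Theorem 1 fails with probability at least $1-1/e$.*

*Proof.* Take $N=\lfloor n/z\rfloor$ disjoint sets $J_i$ of size $z$. Let $F(S)$ be diagonal with entries $\mathbf 1\{S\cap J_i\ne\emptyset\}$. Independently for each $i$, the set $J_i$ falls into a single chunk with probability $m^{1-z}$. Since $zm^{z-1}\le(2m)^z\le n$, we have $N\ge m^{z-1}$. So some $J_i$ falls into a single chunk with probability at least $1-1/e$.

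The corresponding entry of $\mathbb E_TF(\pi(T))$ is at most $3s/m$. That of $\frac12\mathbb EF(R)$ is
$$\tfrac12\big(1-(1-p)^z\big)\ge\tfrac14\min(pz,1)>3s/m.\qquad∎$$

For $\ell=\lceil2\log_2n\rceil$ and $s\ge\ell m^c$ with fixed $c>0$, condition (b) permits $K=O(1+\log n/\log m)$. This matches Proposition 2 up to a constant. The lower bound concerns general monotone functions, and we do not claim it for BCD.

## 7. Conclusion

We have shown that the unbounded gap between fixed partitions and fresh random blocks disappears once a random number of chunks is merged in each iteration. For every positive definite matrix, one random partition and three chunks on average recover a quarter of the fresh rate with high probability, at a logarithmic overhead in rows. For BCD with $d\le n^{1-\eta}$ and large $n$, the overhead in expected total reads is a constant depending only on $\eta$.

We have not optimized the constants, and Theorem 3 is asymptotic. It remains open whether a constant average number of chunks and $O(d)$ rows can suffice in each iteration with $s$ held fixed.

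## References

Batson, J., D. Spielman, N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bo, L., C. Sminchisescu. 2008. Greedy block coordinate descent for large scale Gaussian process regression. *UAI*.

Carlen, E. 2010. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529.

Dereziński, M., D. Needell, E. Rebrova, J. Yang. 2025. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.

Gower, R., P. Richtárik. 2015. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.

Kaas, R., J. Buhrman. 1980. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34.

Lee, Y. T., H. Sun. 2015. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*.

Mendler-Dünner, C., A. Lucchi. 2020. Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591.

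Needell, D., J. Tropp. 2014. Paved with good intentions: analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.* 441.

Nesterov, Y. 2012. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22.

Nutini, J., I. Laradji, M. Schmidt. 2017. Let's make block coordinate descent converge faster. arXiv:1712.08859.

Qu, Z., P. Richtárik, M. Takáč, O. Fercoq. 2016. SDNA: stochastic dual Newton ascent for empirical risk minimization. *ICML*.

Richtárik, P., M. Takáč. 2016. Parallel coordinate descent methods for big data optimization. *Math. Program.* 156.

Thoppe, G., V. S. Borkar, D. Garg. 2014. Greedy block coordinate descent (GBCD) method for high dimensional quadratic programs. arXiv:1404.6635.

Tu, S., S. Venkataraman, A. Wilson, A. Gittens, M. Jordan, B. Recht. 2017. Breaking locality accelerates block Gauss-Seidel. arXiv:1701.03863.

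Xu, L., et al. 2022. In-database machine learning with CorgiPile: stochastic gradient descent without full data shuffle. *SIGMOD*.

Yu, H.-F., C.-J. Hsieh, K.-W. Chang, C.-J. Lin. 2010. Large linear classification when data cannot fit in memory. *KDD*.
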